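# Learning a Near-Optimal Sample Size from Observed Risks in Convex Scenario Design Takes Θ(εd + √d log d) Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In repetitive scenario design, the number of scenarios is tuned from the risks of past solutions. Berger and Jungers proved that a one-parameter Beta fit eventually finds the optimal sample size, up to one scenario, when the program has fixed complexity. We determine the cost of dropping that assumption.

We consider learners that observe only the risks of solutions computed from fresh scenarios. With probability $1-\delta$, a learner must return a sample size that meets the risk tolerance $\epsilon$ with a fixed confidence. This size must be at most a fixed multiple of the optimum for a fixed higher confidence, plus $1/\epsilon$. For convex, possibly degenerate programs in $d$ variables, the minimax expected number of rounds is $\Theta((\epsilon d+\sqrt d\log d)\log(1/\delta))$, for large $d$, all $\epsilon\in(0,1)$ and all $\delta\le1/4$. A learner with this guarantee pays that cost even on programs of fixed complexity $\lfloor d/70\rfloor$. The lower bound comes from linear programs that imitate the Beta law outside a narrow window of sample sizes. For the upper bound, we show that the solutions of a convex program with $N\ge2d$ and with $N+1$ scenarios are within $\sqrt d/N$ in total variation.

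## I. INTRODUCTION

This paper asks how long it takes to learn the right number of scenarios. Scenario design replaces a random constraint by $N$ independent samples of it. The *risk* of the resulting solution is the probability that it violates a new sample. A sample size is *safe* if the risk is at most a tolerance $\epsilon$ with a prescribed confidence. For convex programs in $d$ variables, a sample size of order $d/\epsilon$ is always safe [2]. A given program may need far fewer scenarios, and the surplus costs both computation and performance.

When the same task is solved repeatedly, one can try to learn the smallest safe size. Berger and Jungers [1] do this by fitting the law $\mathrm{Beta}(\theta,N-\theta+1)$ to the observed risks. The fitted model predicts the risk at sample sizes that were never tried, so there is little need to experiment with unsafe ones. They prove convergence for programs of *fixed complexity*, where the model is exact, and leave open the extension of their guarantees to other programs.

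We show that this kind of prediction does not extend even to linear programs. We construct programs whose risk law is close to the Beta law outside a narrow window of sample sizes, and whose risk is much smaller inside it (Section III). A learner that must be correct on all linear programs has to search for the window, including when there is none. For large $d$, finding a safe and near-optimal sample size with probability $1-\delta$ therefore takes order
$$\Phi(d,\epsilon)\log(1/\delta),\qquad \Phi(d,\epsilon):=\epsilon d+\sqrt d\log d,$$
rounds in the worst case. We give an algorithm that attains this order on all convex programs (Section IV).

For fixed $\epsilon$ and $\delta$, the cost is linear in $d$, and so is proportional to the number of sample sizes below the classical bound. As $\epsilon\to0$, it settles at $\sqrt d\log d$. By contrast, one round suffices if the complexity is known to be fixed and large (Remark 1).

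### Comparison with the literature

The Beta law of fully-supported programs is due to Campi and Garatti [2]. Their wait-and-judge theory [3] bounds the risk of a computed solution by its observed complexity. The schemes in [4], [5] solve several scenario programs to obtain one certified solution. The closest work to ours is [1], whose guarantee is asymptotic and assumes fixed complexity. We know of no earlier lower bound on the number of rounds for this task.

Two recent papers of Calafiore go beyond fixed complexity. In [6], the risk law is expressed through the distribution of the complexity across sample sizes, which may be estimated by simulation on a grid. In [7], sharp risk bounds are proved for degenerate programs, and LP-type rules are represented by linear programs of unrestricted dimension. Our construction must keep the dimension linear in the imitated complexity. The classical bound on the mean risk [8] implies that the solutions at consecutive sample sizes are within $d/(N+1)$ in total variation. Theorem 3 improves this to $\sqrt d/N$ for $N\ge2d$.

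We borrow several tools:

- The random family in Lemma 1 is modeled on Talagrand's random monotone formulas [9].
- Linear programs are combined by the disjunctive formulation of Balas [10].
- Degeneracy is removed by perturbation, as in [2]; see [11] for the link with partitions into intervals.
- The change of measure is standard in bandit theory [12].
- Our sequence of tests follows the biased-coin search of Grossman and Moshkovitz [13].

The lower bound concerns learners that, like the algorithm of [1], use only sample sizes and risks. It does not cover methods that inspect the constraints, or that need to be correct only on non-degenerate programs. Our programs have few variables, but their domain may have exponentially many facets.

*Notation.* We write $[n]=\{1,\dots,n\}$, $\mathbf 1_R$ for the indicator vector of $R$, and $\mathrm{KL}$ for the Kullback–Leibler divergence. We fix $0<\beta<\beta'<1$ and $\lambda>1$. The letter $c$ denotes positive constants, which may change from line to line. These constants, those in $O,\Omega,\Theta$, and the meaning of "large enough" depend only on $\beta,\beta',\lambda$.

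## II. PROBLEM STATEMENT

Given i.i.d. scenarios $g_1,\dots,g_N\sim\mathsf P$, consider
$$\min_{x\in\mathsf X}\ J(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i\in[N].\tag{1}$$
We call (1) a *convex program in $d$ variables* if $\mathsf X\subseteq\mathbb R^d$ is closed and convex, and $J$ and all possible $g$ are convex functions from $\mathbb R^d$ to $\mathbb R$. It is *linear* if $\mathsf X$ is a polyhedron, $J$ is linear, and each $g$ is a maximum of finitely many affine functions.

We assume that an optimum exists for every finite list of scenarios, and we let $x_N$ be the optimum of least Euclidean norm. We make the usual measurability assumptions. We do not assume non-degeneracy.

Let $V_N=\mathsf P[g(x_N)>0]$ be the risk and $\mu_N$ its law. For $\epsilon\in(0,1)$, put
$$C(N)=\Pr[V_N\le\epsilon],\qquad N_\star=\min\{N\ge1:C(N)\ge\beta'\}.$$
A sample size $N$ is *acceptable* if
$$C(N)\ge\beta\qquad\text{and}\qquad N\le\lambda N_\star+1/\epsilon .$$
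The gap between $\beta$ and $\beta'$ leaves room for the statistical error in estimating $C$.

A *learner* proceeds in rounds. In round $t$, it chooses $N_t\ge1$ from past observations, possibly at random. Program (1) is solved with $N_t$ fresh scenarios, and the learner is told the exact risk of the solution. After a number $\tau$ of rounds of its choice, it returns a sample size. It is *$\delta$-sound* for a class of programs if, on each of them, it stops and returns an acceptable size with probability at least $1-\delta$.

An online algorithm that is guaranteed to use an acceptable size at a known round is such a learner. Lower bounds on $\tau$ are therefore also lower bounds on convergence times.

**Problem 1.** Among the learners that are $\delta$-sound for convex programs in at most $d$ variables, find the order of the smallest worst-case value of $\mathsf E[\tau]$.

**Definition 1.** Let $\nu_{k,N}$ be $\mathrm{Beta}(k,N-k+1)$ if $N\ge k$, and the point mass at $1$ if $N<k$. A program has *Beta profile $k$* if $\mu_N=\nu_{k,N}$ for all $N\ge1$.

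For such a program, $C(N)=\Pr[\mathrm{Bin}(N,\epsilon)\ge k]$. Recall that a program has fixed complexity $k$ if, for each $N\ge k$, almost surely exactly one $k$-subset of the scenarios yields $x_N$. These programs have Beta profile $k$ [1, Lemma 3]. We verify this directly for the one example that our proofs use.

**Example 1.** Let $k\ge2$. A scenario consists of a node $\xi$, uniform on $[0,1]$, and an independent weight $\omega>0$. Consider the linear program
$$\min_{p,\ z\ge0}\ z\quad\text{s.t.}\quad \omega_i|p(\xi_i)|\le z,\quad i\in[N],\tag{2}$$
where $p$ ranges over monic polynomials of degree $k-1$. If $N<k$, then $z=0$ and the risk is $1$.

If $N\ge k$, the nodes are almost surely distinct, so $z>0$. By Chebyshev's alternation theorem [14], the optimal $p$ is unique. It is characterized by $\omega_ip(\xi_i)$ attaining its maximum modulus, with alternating signs, at $k$ nodes. Hence some $k$ scenarios yield the solution. At the solution of any $k$ given scenarios, all $k$ are active, and an independent scenario is active with probability zero. The $k$-subset is therefore almost surely unique.

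As in [2], symmetry now gives
$$\mu_N(\mathrm dv)=\tbinom Nk(1-v)^{N-k}\mu_k(\mathrm dv).$$
Each $\mu_N$ has mass one, which determines all moments of $\mu_k$. They are those of $\mathrm{Beta}(k,1)$. Thus (2) has Beta profile $k$. ◁

**Remark 1.** Suppose the program is known to have Beta profile $k$ for some unknown $k\le d$. At $N=d$, the variable $(N+1)V_N$ has mean $k$ and variance at most $k$. Chebyshev's inequality, applied to this variable and to the binomial law, shows that $\lceil\sqrt\lambda\,(N+1)V_N/\epsilon\rceil$ is acceptable with probability $1-O(1/k)$. This uses one round.

## III. PROPOSED CONSTRUCTION

We modify Example 1 so that a low-risk solution becomes optimal near a chosen sample size $n$. This window opens when the alternatives to that solution become infeasible or too expensive. It closes when the scenarios have eliminated every low-risk solution.

Closing the window is the harder part. The program must react to a precise count of the scenarios, although few new scenarios violate its current solution. We count with a sparse random graph, in which almost every new edge reduces the number of components by one. Throughout, $\eta=(1-\beta')/5$.

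### A. A family of sets that is eliminated abruptly

Let $1\le m\le\ell$ be integers, and let $D=8\ell$. In a multigraph on $[D]$, the *root* of a component is its largest vertex. A set $R\subseteq[D]$ *survives* if all its elements are roots. Let $\mathrm{vol}(R)$ be the number of vertices in the components that meet $R$.

Let $G_H$ be the multigraph with $H$ edges whose $2H$ endpoints are independent and uniform on $[D]$. Loops are allowed.

**Lemma 1.** There is a nonempty family $\mathcal F$ of nonempty subsets of $[D]$ with the following properties.

1. For each $H\le\ell$, with probability at least $1-\eta$, some $R\in\mathcal F$ survives in $G_H$ and has $\mathrm{vol}(R)\le4m$.
2. For each $H\ge0$, the probability $\phi(H)$ that some $R\in\mathcal F$ survives in $G_H$ satisfies
$$\phi(H)\le c\,e^{-\theta\min\{H-\ell,\,\ell\}},\qquad \theta:=\frac m{14\ell}.$$

The proof is in Appendix A.

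### B. Encoding survival with few variables

Let $L>1$ be such that $\Lambda:=(L-1)^2>D+1$. Put $P_j=(1,L^{-j},L^{-2j})$ for $j\in[D]$. We use variables $s\ge0$, $y\in\mathbb R^D$ and $w_1,\dots,w_D\in\mathbb R^3$, subject to the polyhedral conditions
$$y\in s\cdot\mathrm{conv}\{\mathbf 1_R:R\in\mathcal F\},\qquad w_v-y_vP_v\in\mathrm{cone}\{P_v,\dots,P_D\}\quad(v\in[D]).\tag{3}$$
Writing $w_v^{(1)}$ for the first coordinate of $w_v$, define
$$\Gamma=\sum_{v\in[D]}\big(w_v^{(1)}+2^{-v}y_v\big),\qquad \pi(R)=\mathrm{vol}(R)+\sum_{v\in R}2^{-v}.$$
The values $\pi(R)$ are distinct and lie in $(1,D+1)$.

**Lemma 2.** Fix a multigraph and $s\ge0$. Impose (3), together with $w_u=w_v$ for every edge $uv$.

1. If no member of $\mathcal F$ survives, then $\Gamma\ge\Lambda s$.
2. Otherwise, let $R$ be the surviving member with the smallest $\pi(R)$. The minimum of $\Gamma$ is $s\pi(R)$. At every minimizer, $w$ vanishes on the components that do not meet $R$.

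*Proof.* Let $K$ be a component with root $j$, and let $w$ be the common value of $w_v$ on $K$. The linear form
$$f(w)=w^{(1)}-2L^jw^{(2)}+L^{2j}w^{(3)}$$
satisfies $f(P_i)=(1-L^{j-i})^2$. This is at least $\Lambda$ for $i<j$, zero for $i=j$, and in $[0,1]$ for $i>j$.

Condition (3) at $j$ gives $f(w)\le w^{(1)}-y_j$. At any other $v\in K$, it gives $f(w)\ge\Lambda y_v$. Hence
$$\sum_{v\in K}w_v^{(1)}\ge|K|y_j+\Lambda\sum_{v\in K\setminus\{j\}}y_v .$$
Summing over components bounds $\Gamma$ from below by a linear function of $y$. At $\mathbf 1_R$, this function equals $\pi(R)$ if $R$ survives, and exceeds $\Lambda$ otherwise. This proves both lower bounds.

In the second case, take $y=s\mathbf 1_R$ and set $w_v=y_jP_j$, where $j$ is the root of the component of $v$. This point is feasible and attains the bound. Any minimizer has the same $y$ and gives equality for every component. So $w^{(1)}=0$ on the components that miss $R$, and then $w=0$ there by (3). ∎

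### C. A program with a hidden window

Let $a=\lceil\sqrt{2k/\eta}\rceil$, with $k$ large enough that $2a\le k$. We allow two ranges of positive integers $m,n$, with the following parameters and $D=8\ell$.

| Case | Range | $h$ | $r$ | $\ell$ | $\kappa$ |
|---|---|---|---|---|---|
| (a) | $m\le n\le k$ | $1$ | $n$ | $n$ | $D+1$ |
| (b) | $m\le\sqrt k$ and $n\ge2k$ | $(k+a)/n$ | $k$ | $k+2a$ | $0$ |

In both cases, $m\le r\le\ell\le2k$ and $h/r\le2/n$.

Let $\zeta$ be the optimal value of (2) with $k$ scenarios of weight one. Since $\zeta>0$ almost surely, we can choose $W>1$ with $\Pr[W\zeta<D+1]\le\eta$. Choose $L$ so that $\Lambda>W+D+1$, and take $\mathcal F$ from Lemma 1.

A scenario has four independent parts:

- a node $\xi$, uniform on $[0,1]$;
- a weight $\omega$, equal to $W$ with probability $h$ (a *heavy* scenario) and to $1$ otherwise;
- an edge $uv$, uniform on $[D]^2$;
- a flag, raised with probability $\eta/r$.

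A heavy scenario with a raised flag is a *veto*.

Besides $s,y,w$, the variables are a number $z$ and two polynomials $p,q$. The polynomial $p$ has degree at most $k-1$, and $\sigma$ denotes its coefficient of degree $k-1$. In case (a), $q$ has degree at most $n-1$, and $\sigma'$ denotes its coefficient of degree $n-1$. In case (b), we set $q=0$ and $\sigma'=0$. The program is
$$\begin{array}{rl}
\min& z+\kappa\sigma+\Gamma\\
\text{s.t.}& (3),\quad z,\sigma,\sigma',s\ge0,\quad \sigma+\sigma'+s=1,\\
&\omega|p(\xi)|\le z\ \text{ and }\ q(\xi)=0\quad\text{for each scenario},\\
&w_u=w_v\quad\text{for each heavy scenario},\\
&s\le0\quad\text{for each veto}.
\end{array}\tag{4}$$
It is linear and has at most $2k+2+4D\le70k$ variables. It is always feasible with $\sigma=1$, and its cost is nonnegative, so an optimum exists.

**Theorem 1.** In cases (a) and (b), program (4) satisfies
$$\Pr[V_n\le4m/n]\ge\beta',\tag{5}$$
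and, for every $N\ge1$,
$$\mathrm{KL}(\nu_{k,N}\,\|\,\mu_N)\le c\exp\Big(-\frac m{28}\min\Big\{1,\Big|\log\frac Nn\Big|\Big\}\Big).\tag{6}$$

The proof is in Appendix B. Bound (6) confines the departure from the Beta law to a window of relative width of order $1/m$.

In case (a), taking $m\approx\epsilon n/4$ gives a safe sample size inside a window of width $O(1/\epsilon)$. In case (b), taking $m\approx\sqrt k$ lowers the risk by a factor of order $\sqrt k$, inside a window of relative width $O(1/\sqrt k)$. These two choices produce the two terms of $\Phi$.

## IV. ANALYSIS OF THE LEARNING PROBLEM

### A. Lower bound

Let $\tau_{\rm low}$ be the number of rounds with $N_t<k/(2\epsilon)$. On a program with Beta profile $k$, each such round meets the risk tolerance with probability at most
$$2^{-k}\,\mathsf E\big[2^{\mathrm{Bin}(N_t,\epsilon)}\big]\le2^{-k}e^{k/2}\le e^{-k/6}.$$
The next theorem is our main result.

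**Theorem 2.** Let $k$ be large enough, $\epsilon\in(0,1)$ and $\delta\in(0,1/4]$. Let a learner be $\delta$-sound for linear programs in at most $70k$ variables. Then, on every program with Beta profile $k$,
$$\mathsf E[\tau]\ge c\,\Phi(k,\epsilon)\log(1/\delta).$$
If moreover $\mathsf E[\tau]\le e^{\sqrt k/30}$ on that program, then the same lower bound holds for $\mathsf E[\tau_{\rm low}]$.

The proof is in Appendix C. The second statement shows that the search is also unsafe. Unless the learner is extremely slow, it must spend that many rounds at sample sizes where the tolerance is almost always exceeded.

**Remark 2.** The proof applies unchanged if the learner must instead return a size within one of $\min\{N:C(N)\ge\beta\}$, which is the accuracy in [1, Theorem 1].

### B. How narrow a window can be

A scenario that $x_N$ satisfies leaves the solution unchanged. This gives the familiar inequality (compare [7, Eq. (8)])
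$$C(N+1)\ge(1-\epsilon)C(N).\tag{7}$$
Convexity gives a second restriction.

**Theorem 3.** For every convex program in $d$ variables, every $N>d$ and every Borel set $\mathcal B$,
$$\big|\Pr[x_N\in\mathcal B]-\Pr[x_{N+1}\in\mathcal B]\big|\le\frac12\sqrt{\frac d{(N+1-d)(N+2)}} .$$
For $N\ge2d$, the right-hand side is at most $\sqrt d/N$.

The proof relies on the following deterministic lemma.

**Lemma 3.** Fix $n$ scenarios of a convex program in $d$ variables. Let $\mathsf A(S)$ be the solution obtained from those indexed by $S\subseteq[n]$. The subsets of $[n]$ can be partitioned into intervals $\{S:B\subseteq S\subseteq T\}$ with $|B|\le d$, on each of which $\mathsf A$ is constant.

Both proofs are in Appendix D.

Lemma 3, applied to the interval containing $[n]$, shows that at most $d$ scenarios change the solution when removed individually. Exchangeability then gives the classical bound $\mathsf E[V_N]\le d/(N+1)$ of [8]. By Markov's inequality,
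$$N_\star\le N_{\max}:=\Big\lceil\frac d{\epsilon(1-\beta')}\Big\rceil .$$

### C. A matching algorithm

Put $\gamma=(\beta'-\beta)/2$ and $N_0=\max\{2d,\sqrt d/\epsilon\}$. Define $\psi(N)=\epsilon$ for $N<N_0$, and $\psi(N)=\sqrt d/N$ for $N\ge N_0$. The function $\psi$ is nonincreasing. By (7) and Theorem 3,
$$C(N)-C(N+1)\le\psi(N).\tag{8}$$
Define a grid by $n_1=1$ and $n_{j+1}=n_j+1+\lfloor\gamma/\psi(n_j)\rfloor$. End it at the first point $n_K\ge N_{\max}$.

For $i\ge1$, let $\beta_i=\beta+\gamma/i$ and $\delta_i=2^{-i-1}\delta$. *Test $i$* at a given sample size runs
$$T_i=\big\lceil2(\beta_i-\beta_{i+1})^{-2}\log(1/\delta_i)\big\rceil$$
new rounds at that size. It passes if the fraction of risks at most $\epsilon$ is at least $(\beta_i+\beta_{i+1})/2$.

**Algorithm 1.**

1. Visit $n_1,\dots,n_K$ in increasing order.
2. At each point, run tests $1,\dots,I$ in order, where $I=\lceil\log_2(K+1)\rceil$. Abandon the point at its first failure.
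3. Return the first point that passes all $I$ tests. If there is none, return $n_K$.

**Theorem 4.** Let $d$ be large enough, $\epsilon\in(0,1)$ and $\delta\in(0,1/4]$. Algorithm 1 is $\delta$-sound for convex programs in at most $d$ variables. On each of them,
$$\mathsf E[\tau]\le c\,\Phi(d,\epsilon)\log(1/\delta).$$

The proof is in Appendix E. Taking $k=\lfloor d/70\rfloor$ in Theorem 2 completes the solution of Problem 1.

**Corollary 1.** For $d$ large enough, $\epsilon\in(0,1)$ and $\delta\in(0,1/4]$, the answer to Problem 1 is
$$\Theta\big((\epsilon d+\sqrt d\log d)\log(1/\delta)\big).$$
The same holds for the class of linear programs in at most $d$ variables.

**Remark 3.** Algorithm 1 records only whether each risk exceeds $\epsilon$. In the worst case, knowing the exact risks saves at most a constant factor.

## V. CONCLUSIONS

Under fixed complexity, risks observed at one sample size predict the risk at all others. Linear programs can defeat such predictions while looking almost exactly like fixed-complexity programs outside a narrow window. For learners that observe only risks, we determined the resulting cost up to constants, jointly in $d$, $\epsilon$ and $\delta$.

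We have not determined the best dependence on $\beta$, $\beta'$ and $\lambda$. It would also be useful to know whether the lower bound persists for programs of polynomial description size, and how much a learner gains by inspecting the sampled constraints.

## APPENDIX

### A. Proof of Lemma 1

Draw $M=\lceil2\log(3/\eta)(8/7)^m\rceil$ independent sets, each consisting of the values of $m$ independent uniform draws from $[D]$. Let $\mathcal F$ be the resulting family. If a graph has $Z$ components, each set survives with probability $(Z/D)^m$.

*Part 1.* The graph $G_\ell$ has $Z\ge7\ell$ components. Given the graph and the survival of a set, its $m$ draws are uniform among the roots. Its expected volume is then at most $mD/Z\le2m$. By Markov's inequality, each set survives with volume at most $4m$ with probability at least $\frac12(7/8)^m$. Averaged over $\mathcal F$, the failure probability in property 1 at $H=\ell$ is thus at most $\eta/3$.

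*Part 2.* Let $H=\ell+j$ with $0\le j\le\ell$. Then $Z=7\ell-j+X$, where $X$ is the dimension of the binary cycle space of $G_H$. The number $2^X$ counts the sets of edges in which every vertex has even degree.

A given set of $i$ edges has this property only if its $2i$ endpoints can be matched into equal pairs. This has probability at most $(2i-1)!!\,D^{-i}$. Since $(2i-1)!!\le2^ii!$ and $H\le D/4$,
$$\mathsf E[2^X]\le\sum_{i\ge0}\binom Hi\frac{(2i-1)!!}{D^i}\le\sum_{i\ge0}\Big(\frac{2H}D\Big)^i\le2 .$$
A union bound, together with $m/(7\ell)=2\theta\le\log2$, gives
$$\mathsf E_{\mathcal F}[\phi(\ell+j)]\le M\Big(\frac78\Big)^m\,\mathsf E\Big[\Big(1+\frac{X-j}{7\ell}\Big)^m\Big]\le c\,e^{-2\theta j}.$$
Hence $Q=\sum_{j=0}^\ell\theta e^{\theta j}\phi(\ell+j)$ has expectation at most $c$.

*Conclusion.* By Markov's inequality, some family has both failure probability at most $\eta$ in Part 1 and $Q\le3\mathsf E[Q]$. Adding an edge never creates a root and never shrinks a component. So property 1 extends to all $H\le\ell$, and $\phi$ is nonincreasing.

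Monotonicity gives $Q\ge\phi(\ell+j)(e^{\theta j}-1)$. Therefore $\phi(\ell+j)\le(Q+1)e^{-\theta j}$ for $0\le j\le\ell$. Property 2 follows by monotonicity for $H>2\ell$, and is trivial for $H<\ell$. ∎

### B. Proof of Theorem 1

*Preliminaries.* Let $H\sim\mathrm{Bin}(N,h)$ count the heavy scenarios. Given $H$, their edges form a copy of $G_H$. We discard the null event that two nodes coincide.

Let $z^\circ$ and $V^\circ$ be the value and the risk of (2), with the same nodes and weights. By Example 1, $V^\circ\sim\nu_{k,N}$. Taking $p(\xi)=\xi^{k-1}$ shows that $z^\circ\le W$. If $H<k$, then $z^\circ\le1$: take a monic polynomial that has all its roots in $[0,1]$ and vanishes at the heavy nodes.

For fixed $(\sigma,\sigma',s)$, program (4) separates into three blocks. Their minimal costs are proportional to these three numbers, with the following unit prices.

- The price of $\sigma$ is $z^\circ+\kappa$, which is less than $\Lambda$.
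- The price of $\sigma'$ is zero in case (a) with $N<n$. Otherwise, $q=0$ and $\sigma'=0$ are forced.
- A veto forces $s=0$. Without a veto, by Lemma 2, the price of $s$ lies in $(1,D+1)$ if some set survives, and is at least $\Lambda$ otherwise.

When one available price is strictly the smallest, the corresponding variable equals one at the optimum.

*Part 1: the risk at $N=n$.* Consider four events:

- $H\notin[r,\ell]$. This is impossible in case (a). In case (b), it has probability at most $2k/a^2\le\eta$ by Chebyshev's inequality.
- A veto occurs. This has probability at most $nh\eta/r\le2\eta$.
- $H\le\ell$ and no set of volume at most $4m$ survives. This has probability at most $\eta$ by Lemma 1.
- $H\ge r$ and $z^\circ+\kappa<D+1$. This is impossible in case (a). In case (b), it has probability at most $\eta$, by the choice of $W$ applied to the first $k$ heavy scenarios.

With probability at least $1-5\eta=\beta'$, none of them occurs. Then $s=1$, $z=0$ and $q=0$, and the least-norm rule gives $p=0$. The surviving set with the smallest $\pi$ also has the smallest volume. By Lemma 2, $w$ is therefore nonzero on at most $4m$ vertices.

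A new scenario is violated only if it is a veto, or if it is heavy and its edge touches one of these vertices. Thus
$$V_n\le h\Big(\frac\eta r+\frac{8m}D\Big)\le\frac{2mh}r\le\frac{4m}n ,$$
which proves (5).

*Part 2: comparison with the Beta law.* For any $N$, let $E$ be the event that $H\ge r$, no veto occurs, and some set survives. We claim that $V_N=V^\circ$ outside $E$.

In case (a) with $N<n$, we have $\sigma'=1$. Then $q\ne0$, so $V_N=1$. Also $V^\circ=1$, because $N<k$.

In all other situations outside $E$, the price of $\sigma$ is strictly the smallest. In case (b) with $H<k$, this uses $z^\circ\le1$. So $\sigma=1$, the pair $(p,z)$ is the solution of (2), and $q,s,y,w$ all vanish. A new scenario can then be violated only through $\omega|p(\xi)|\le z$. This proves the claim.

Given the nodes and weights, with $H\ge r$, the probability of no veto is at most $(1-\eta/r)^r\le1-\eta/2$. Hence $b(v):=\Pr[E\mid V^\circ=v]\le1-\eta/2$. The claim gives $\mu_N\ge(1-b)\nu_{k,N}$ as measures. Consequently,
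$$\mathrm{KL}(\nu_{k,N}\|\mu_N)\le\int\log\frac1{1-b}\,\mathrm d\nu_{k,N}\le\frac2\eta\Pr[E]\le\frac2\eta\,\mathsf E\big[\mathbf 1_{\{H\ge r\}}\phi(H)\big].\tag{9}$$

*Part 3: the width of the window.* Let $\Delta=\min\{1,|\log(N/n)|\}$. If $N\ge n$, then $\Delta\le\min\{1,N/n-1\}$. If $N\le n$, then $\Delta\le2(1-N/n)$.

In case (a), $H=N$. The last expectation in (9) is zero for $N<n$, and at most $ce^{-m\Delta/14}$ for $N\ge n$ by Lemma 1.

In case (b), we use the bound
$$\mathsf E[e^{uH}]\le\exp\big(Nh(u+u^2)\big),\qquad |u|\le1.$$
If $N\le n$, then $Nh\le2k$ and $Nh-k\le a-k\Delta/2$. Taking $u=k^{-1/2}$ gives
$$\Pr[H\ge k]\le\exp\big(2+a/\sqrt k-\sqrt k\,\Delta/2\big)\le ce^{-m\Delta/2}.$$
If $n\le N\le2n$, then $Nh\le4k$ and $Nh-\ell\ge k(N/n-1)-a$. Also, $m/(28k)\le\theta\le k^{-1/2}$. Lemma 1 and the choice $u=-\theta$ give
$$\mathsf E[\phi(H)]\le c\,\mathsf E\big[e^{-\theta(H-\ell)}\big]+ce^{-m/14}\le ce^{-m(N/n-1)/28}.$$
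Finally, $\mathsf E[\phi(H)]$ is nonincreasing in $N$, so it is at most $ce^{-m/28}$ for $N>2n$. Together with (9), these bounds prove (6). ∎

### C. Proof of Theorem 2

*Part 1: placing the windows.* Put $\alpha=\beta/(6\lambda)$. Choose $m$ and an interval $\mathcal I$ as follows.

- If $\epsilon\ge(\log k)/\sqrt k$, let $m=\lfloor\alpha\epsilon k/8\rfloor$ and $\mathcal I=[\alpha k/2,\alpha k]$.
- Otherwise, let $m=\lfloor\sqrt k\rfloor$ and $\mathcal I=[k^{2/3}/\epsilon,\alpha k/\epsilon]$.

For $k$ large enough, every integer $n\in\mathcal I$ falls under case (a) with the first choice, and under case (b) with the second. With either choice,
$$m\ge\sqrt k-1,\qquad 4m\le\epsilon n\le\alpha k.\tag{10}$$

Going through the integers of $\mathcal I$ in increasing order, greedily select a set $\mathcal W$ whose logarithms are at least $1/m$ apart. Consecutive integers of $\mathcal I$ have logarithms at most $1/m$ apart, so the selected gaps are at most $2/m$. The logarithmic length of $\mathcal I$ is $\log2$ with the first choice and $\Theta(\log k)$ with the second. Hence
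$$|\mathcal W|=\Theta(\Phi(k,\epsilon)),\qquad |\mathcal W|=O(m^2).$$

For $n\in\mathcal W$, let $\Pi_n$ be program (4), and let $\mathrm{KL}_n(N)$ be the divergence in (6). Summing (6) over $\mathcal W$ gives, for every $N$,
$$\sum_{n\in\mathcal W}\mathrm{KL}_n(N)\le c\Big(2\sum_{i\ge0}e^{-i/28}+|\mathcal W|e^{-m/28}\Big)=O(1).\tag{11}$$
If $N\ge k/(2\epsilon)$, then $N\ge3n$ for all $n\in\mathcal W$. In that case,
$$\sum_{n\in\mathcal W}\mathrm{KL}_n(N)\le c|\mathcal W|e^{-m/28}.\tag{12}$$

*Part 2: change of measure.* The learner's observations have the same law on all programs with Beta profile $k$. We may therefore take the program to be (2), on which the learner is sound. Let $\mathcal A$ be the event that it stops and returns a size of at least $\beta k/(2\epsilon)$.

On (2), Markov's inequality gives $C(N)\le\epsilon N/k$. Every acceptable size is thus at least $\beta k/\epsilon$, and $\mathcal A$ has probability at least $1-\delta$.

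On $\Pi_n$, (5) and (10) give $N_\star\le n$. Every acceptable size is at most $\lambda n+1/\epsilon\le2\lambda n\le\beta k/(3\epsilon)$. So $\mathcal A$ has probability at most $\delta$.

By the chain rule, the divergence between the two laws of the transcript, truncated after $t_0$ rounds, is $\mathsf E[\sum_{t\le\min\{\tau,t_0\}}\mathrm{KL}_n(N_t)]$, with the expectation taken on (2). Apply the data-processing inequality to $\mathcal A\cap\{\tau\le t_0\}$ and let $t_0\to\infty$. This yields
$$\mathsf E\Big[\sum_{t\le\tau}\mathrm{KL}_n(N_t)\Big]\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta .\tag{13}$$

*Conclusion.* Summing (13) over $\mathcal W$ and using (11) proves the first statement. Using (12) for the rounds with $N_t\ge k/(2\epsilon)$ gives
$$\tfrac14|\mathcal W|\log(1/\delta)\le c\,\mathsf E[\tau_{\rm low}]+c|\mathcal W|e^{-m/28}\,\mathsf E[\tau].$$
If $\mathsf E[\tau]\le e^{\sqrt k/30}$ and $k$ is large enough, then by (10) the last term is at most half of the left-hand side. This proves the second statement. ∎

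### D. Proofs of Lemma 3 and Theorem 3

*Proof of Lemma 3.* Let $Y$ be the finite set of all solutions $\mathsf A(S)$. Replace $\mathsf X$ by $\mathrm{conv}\,Y$. Replace each set $\{g_i\le0\}$ by the convex hull of the points of $Y$ that it contains. Each feasible set shrinks and keeps its solution, so $\mathsf A$ is unchanged. Describe each of these polytopes by its own finite list of linear inequalities.

Replace $J$ by $J+\rho\|x\|^2$ with $\rho>0$, and increase the right-hand side of each inequality $l$ by some $e_l>0$. Let $\mathsf A'(S)$ be the unique solution of the perturbed program. By compactness, $\mathsf A'(S)\to\mathsf A(S)$ when first $e\to0$ and then $\rho\to0$. We can therefore fix $\rho$ such that, for all small enough $e$, the equality $\mathsf A'(S)=\mathsf A'(S')$ implies $\mathsf A(S)=\mathsf A(S')$.

For a set $U$ of inequalities with linearly independent normals, let $x_U$ minimize the perturbed cost on the affine space where they are all tight. This point depends only on $(e_l)_{l\in U}$. So, for almost every $e$, no inequality outside $U$ is tight at $x_U$, for any $U$. Fix a small $e$ with this property.

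Let $x=\mathsf A'(S)$. Among the inequalities of that program that are tight at $x$, take a maximal independent set $U$. Near $x$, the affine space of $U$ is feasible, so $x=x_U$ by strict convexity. Hence $U$ is the set of *all* inequalities tight at $x$, and it is determined by $x$.

Let $B$ index the scenarios with an inequality in $U$, so that $|B|\le d$. Let $T$ index the scenarios whose perturbed inequalities all hold at $x$. The preceding paragraph applies to every $S'$ with $\mathsf A'(S')=x$, and gives $B\subseteq S'\subseteq T$. Conversely, for any such $S'$, the feasible sets of $S$ and $S'$ agree near $x$, so $\mathsf A'(S')=x$. The level sets of $\mathsf A'$ are the required intervals. ∎

*Proof of Theorem 3.* Fix a pool of $n$ scenarios and a partition from Lemma 3. For an interval with $b=|B|$ and $t=|T|$, the probability that it contains a uniform $N$-subset of $[n]$ is
$$p_N=\binom{t-b}{N-b}\Big/\binom nN .$$
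Fix $t_0\ge N+2$, and call an interval *small* if $t<t_0$. Distinct intervals have distinct sets $B$, so there are at most $(n+1)^d$ intervals. Since $N>d$, the small intervals have total mass $o(1)$ under both $p_N$ and $p_{N+1}$ as $n\to\infty$, uniformly over pools.

For the other intervals, direct computation gives
$$\frac{p_{N+1}^2}{p_Np_{N+2}}=\frac{t-N}{t-N-1}\cdot\frac{n-N-1}{n-N}\cdot\Big(1+\frac b{(N+1-b)(N+2)}\Big)\le\varrho,$$
where
$$\varrho=\Big(1+\frac1{t_0-N-1}\Big)\Big(1+\frac d{(N+1-d)(N+2)}\Big).$$
Summing over these intervals,
$$\sum\frac{(p_{N+1}-p_N)^2}{p_N}\le\varrho\sum p_{N+2}-2\sum p_{N+1}+\sum p_N\le\varrho-1+o(1).$$
By the Cauchy–Schwarz inequality, the two distributions on intervals are within $\frac12\sqrt{\varrho-1}+o(1)$ in total variation. The same bound holds for the two solutions, since $\mathsf A$ is constant on each interval.

Now draw the pool i.i.d. from $\mathsf P$. The solution of a uniform $N$-subset then has the law of $x_N$, and likewise for $N+1$. Average over the pool, let $n\to\infty$, and then let $t_0\to\infty$. ∎

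### E. Proof of Theorem 4

*Part 1: the grid.* Steps that start below $N_0$ have length at least $\gamma/\epsilon$, and $\epsilon N_0\le2\epsilon d+\sqrt d$. Later steps multiply the sample size by at least $1+\gamma/\sqrt d$, and $N_{\max}/N_0=O(\sqrt d)$. Hence $K=O(\Phi(d,\epsilon))$.

Let $n_j$ be the first grid point with $n_j\ge N_\star$. The monotonicity of $\psi$ gives $n_j-N_\star\le\gamma/\psi(N_\star)$. By (8), $C(n_j)\ge\beta'-\gamma=\beta_1$. For $d$ large enough, we also have
$$n_j\le(1+d^{-1/2})N_\star+1/\epsilon\le\lambda N_\star+1/\epsilon .$$

*Part 2: soundness.* By Hoeffding's inequality, test $i$ fails with probability at most $\delta_i$ when $C\ge\beta_i$. It passes with probability at most $\delta_i$ when $C\le\beta_{i+1}$.

So $n_j$ is abandoned with probability at most $\sum_i\delta_i\le\delta/2$. Some point with $C<\beta$ passes test $I$ with probability at most $K\delta_I\le\delta/2$. Outside these two events, the output is acceptable.

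*Part 3: the number of rounds.* To be abandoned at test $i\ge2$, a point must pass test $i-1$ and fail test $i$. If $C\le\beta_i$, the former has probability at most $\delta_{i-1}$. If $C\ge\beta_i$, the latter has probability at most $\delta_i$. In either case, the probability is at most $2^{-i}$.

Since $T_1+\dots+T_i=O(i^6\log(1/\delta))$, the expected number of rounds spent on abandoned points is
$$O\Big(K\log(1/\delta)\sum_{i\ge1}i^62^{-i}\Big)=O(K\log(1/\delta)).$$
At most one point passes every test. It costs $O(I^6\log(1/\delta))=O(K\log(1/\delta))$ rounds. ∎
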